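# Reducing the VCG Budget Surplus from $\mathcal O(k/n)$ to $\Theta\big(\tfrac nk\,2^{-n/k}\big)$ for Auctions with Arbitrary Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a group divides resources among its own members, money collected by the mechanism is wasted. Rebates can make this waste exponentially small for identical items and unit demand, but the known worst-case analyses do not allow complements. We determine how much waste is unavoidable for arbitrary valuations. With $n$ bidders and at most $k$ winners, the best efficient, strategy-proof, no-deficit mechanism wastes a fraction $\Theta(\frac nk2^{-n/k})$ of the welfare in the worst case, with absolute constants. In combinatorial auctions with $m$ items, the optimal fraction tends to zero if and only if $m/n\to0$, and it equals $2^{-n+\mathcal O(\log n)}$ for fixed $m$. The proof rests on a recursion resembling the one used to compute Shapley interactions for nearest-neighbor models.

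## 1 Introduction

Redistribution, in mechanism design, is the task of returning the payments of an auction to the bidders without changing their incentives. It matters when there is no seller, as when a firm shares equipment among its divisions. An efficient and strategy-proof mechanism cannot in general return everything [5]. Moulin [14] therefore measures a no-deficit mechanism by its *efficiency loss*, the worst-case ratio of the money it keeps to the optimal welfare.

**Substitutes vs. complements.** For $m$ identical items and unit demand, Moulin [14] found the optimal loss. It is $\mathcal O(1/\sqrt n)$ for all $m$, and exponentially small in $n$ for fixed $m$. The version with voluntary participation was solved by Moulin and, independently, by Guo and Conitzer [10], who also allow nonincreasing marginal values. Gujar and Narahari [6] and Guo [8] extended that solution to distinct items with unit demand. Guo [7] gave guarantees under gross substitutes.

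All these domains exclude complements. With complements, the known optimality result is negative: if participation must be voluntary, no positive share of the revenue can be guaranteed to be returned [10]. Moulin's basic problem does not impose that constraint, and to our knowledge it has remained open for arbitrary valuations, even with two items. The rebates of Bailey [1] and Cavallo [3] are defined on this domain. Bailey's leads to a loss of $\mathcal O(k/n)$ with $k$ winners (Section 2.2). Public projects, where everyone can benefit at once, are a separate problem [9].

**STI-KNN.** Belaid et al. [2], building on Jia et al. [13], compute the pair interactions of training points in a $k$-nearest-neighbor (KNN) model. Each interaction is an alternating sum over exponentially many subsets. Since the model reads only $k$ points, they split the subsets according to the points that come first in the sorted order. Almost everything cancels, and a recursion in the differences between consecutive neighbors remains.

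The welfare of an auction also reads only $k$ points, namely the winners. There are two new difficulties. Removing one winner may replace all the others, so there is no sorted order. In addition, we need the interactions of about $n/k$ bidders rather than two.

We obtain a recursion that handles both, and use it to analyze a new mechanism, the **Mean-Interaction Rebate (MIR)**. MIR attains the optimal loss up to an absolute constant for all $n$ and $k$ (Theorem 1). We also characterize the numbers of items for which a combinatorial auction can be asymptotically budget balanced (Theorem 2).

## 2 Setting and Notation

### 2.1 Valuation function of an auction

$N$ is a set of $n\ge2$ bidders. Each has an arbitrary nondecreasing valuation on the subsets of a finite set of items, with value $0$ for the empty set. Utilities are quasi-linear. An allocation gives disjoint nonempty bundles to at most $k$ bidders and may leave items unallocated. An ordinary combinatorial auction with $m$ items is the case $k=m$.

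For $U\subseteq N$, let $v(U)$ be the largest total value of an allocation to bidders in $U$. The function $v$ is nondecreasing. Fix an optimal allocation for each $U$. Let $W(U)$ be its set of winners and $w_i^U$ the value that winner $i$ receives. Then

$$|W(U)|\le k,\qquad v(U)=\sum_{i\in W(U)}w^U_i,\qquad v(S)\ge\sum_{i\in S\cap W(U)}w^U_i\quad\text{for all }S. \tag{1}$$

In particular, $v(S)=v(U)$ whenever $W(U)\subseteq S\subseteq U$. We write $U-i$ for $U\setminus\{i\}$. By (1) and monotonicity,

$$(|U|-1)\,v(U)\le\sum_{i\in U}v(U-i)\le|U|\,v(U). \tag{2}$$

**Groves mechanisms.** The Vickrey–Clarke–Groves (VCG) mechanism chooses an optimal allocation and charges each bidder so that her utility is $v(N)-v(N-i)$. Run on a set $U$, it collects

$$r(U)=\sum_{i\in U}v(U-i)-(|U|-1)\,v(U).$$

A Groves mechanism also pays each bidder $i$ a rebate $R_i$, possibly negative, that depends only on the reports of the others. Every Groves mechanism is efficient and strategy-proof. On a convex domain of valuations, such as ours, every efficient and strategy-proof mechanism is a Groves mechanism [12]. The *surplus* is

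$$D=\sum_{i\in N}\big(v(N-i)-R_i\big)-(n-1)\,v(N). \tag{3}$$

**Efficiency loss.** A mechanism has loss at most $L$ if $0\le D\le L\,v(N)$ at every profile of valuations.

- $L_{\rm win}(n,k)$ is the optimal loss with at most $k$ winners, in the worst case over the number of items.
- $L_{\rm item}(n,m)$ is the optimal loss in the combinatorial auction with $m$ items.

**Example.** There are two items, $a$ and $b$. Bidder 1 needs both, bidder 2 needs $b$, and bidder 3 needs $a$. Each has value 1. Then $v(\{1,2,3\})=v(\{2,3\})=2$, and every other nonempty set has value 1. Hence $r(\{1,2\})=1$ but $r(\{1,2,3\})=0$. One more bidder erases the revenue from which the rebates were to be paid.

### 2.2 Pair interaction and Bailey's rebate $\mathcal O(k/n)$

The interaction of a group $G\subseteq U$ is the mixed difference

$$\Delta_Gv(U)=\sum_{C\subseteq G}(-1)^{|C|}\,v(U\setminus C).$$

For $|G|=2$, this is the quantity averaged in [2]. Bailey's rebate is $R_i=r(N-i)/n$. Its surplus is

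$$\frac1n\sum_i\big(r(N)-r(N-i)\big)=-\frac1n\sum_i\sum_{j\ne i}\Delta_{\{i,j\}}v(N).$$

An entry of this symmetric interaction matrix vanishes unless $i$ or $j$ belongs to $W(N)$. By (2), the absolute values in any row sum to at most $2v(N)$. Thus $|D|\le4k\,v(N)/n$. Charging each bidder a further $4k\,v(N-i)/(n(n-1))$ removes any deficit and gives loss $\mathcal O(k/n)$. This is our baseline.

### 2.3 Mean interaction

Let the group $G$ contain each member of $U$ independently with probability $z$. Its expected interaction is

$$I_z(U)=\mathbb E\,\Delta_Gv(U)=\sum_{C\subseteq U}(-z)^{|C|}\,v(U\setminus C). \tag{4}$$

We have $I_0(U)=v(U)$. Differentiating term by term gives

$$\frac{d}{dz}I_z(N)=-\sum_{i\in N}I_z(N-i). \tag{5}$$

The $i$-th term on the right does not involve the report of bidder $i$, so it may be used in her rebate.

## 3 Method: MIR $\Theta\big(\tfrac nk2^{-n/k}\big)$

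### 3.1 Algorithm

> **Algorithm 1.** The Mean-Interaction Rebate.
>
> **Input:** the reported valuations, and parameters $\lambda\in(0,1)$ and $\kappa\ge0$ fixed in advance.
> **Output:** an allocation and payments.
>
> 1. $\delta\gets(1-\lambda)^n$ and $c\gets\kappa\delta/(1-\delta)$.
> 2. Choose an optimal allocation and charge the VCG payments.
> 3. For each bidder $i$, set $h_i\gets\frac1{1-\delta}\int_0^\lambda I_z(N-i)\,dz$.
> 4. Pay each bidder $i$ the rebate $R_i\gets(1-c)\,v(N-i)-(n-1)\,h_i$.

**How the algorithm works.** The only term of (3) that involves all the reports is $(n-1)v(N)$. Line 3 splits $v(N)$, up to a small error, into shares $h_i$ that each ignore one report. Line 4 uses these shares to cancel that term. It also charges a fee $c\,v(N-i)$, which covers the error.

Call $(\lambda,\kappa)$ *admissible* if, at every profile,

$$|I_\lambda(N)-\delta\,v(N)|\le\kappa\,\delta\,v(N). \tag{6}$$

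**Proposition 1.** *MIR is a Groves mechanism. With admissible parameters, its loss is at most $(2n-1)\kappa\delta/(1-\delta)$.*

*Proof.* The rebate $R_i$ uses only the values $v(S)$ with $i\notin S$. Integrating (5) gives

$$\sum_ih_i=\frac{v(N)-I_\lambda(N)}{1-\delta}=v(N)-\eta,\qquad\text{where }\eta=\frac{I_\lambda(N)-\delta v(N)}{1-\delta}.$$

By (6), $|\eta|\le c\,v(N)$. Substituting the rebates in (3) gives

$$D=c\sum_iv(N-i)-(n-1)\eta.$$

By (2), this lies between $0$ and $(2n-1)\,c\,v(N)$. ∎

The main work is to show that $\kappa=\mathcal O(1/k)$ is still admissible when $\delta$ is as small as $2^{-n/k}$.

**Theorem 1 (bounded number of winners).** *Let $1\le k\le n$ and $\rho=n/k$. Then*

$$\tfrac12\,\rho\,2^{-\rho}\ \le\ L_{\rm win}(n,k)\ \le\ 12\,\rho\,2^{-\rho}.$$

*MIR achieves the upper bound with $\lambda=1-2^{-1/k}$ and $\kappa=4\lambda$.*

**Theorem 2 (bounded number of items).** *Let $1\le m\le n$ and $\mu=n/m$.*

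*(a) For all such $n$ and $m$,*
$$(2\mu)^{-40\mu}\le L_{\rm item}(n,m)\le12\,\mu\,2^{-\mu}.$$

*(b) If $m\ge42\cdot2^{\lceil7\mu\rceil}$, then $L_{\rm item}(n,m)\ge2^{-\lceil7\mu\rceil}$.*

*(c) For all such $n$ and $m$,*
$$\frac{n-1}{2^{n-1}}\le L_{\rm item}(n,m)\le\frac{(2n+1)^{m2^m}}{2^n-1}.$$

Both theorems are proved in Appendix A.

### 3.2 Analysis of the mechanism

**The loss can vanish exactly when items are scarce.** For any sequence $m=m(n)$, we have $L_{\rm item}(n,m)\to0$ if and only if $m/n\to0$.

*Proof.* If $m/n\to0$, use the upper bound of Theorem 2(a). Otherwise, $m\ge\varepsilon n$ along a subsequence, for some $\varepsilon\in(0,1]$. The optimal loss is nondecreasing in $m$, because additional items may be worthless. Theorem 2(a), applied to $\min(m,n)$ items, bounds it below by $(2/\varepsilon)^{-40/\varepsilon}$ on that subsequence. ∎

**Exactly voluntary participation forces loss 1.** Let $n\ge3$ and $m\ge2$. A no-deficit Groves mechanism that never gives a truthful bidder negative utility wastes the entire welfare at some profile. This is the obstruction found in [10], and we recall why it holds.

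*Proof.* A bidder with the zero valuation has utility $R_i$, so all rebates are nonnegative. They must therefore all vanish at any profile with $r(N)=0$.

Take bidders 1 and 2 from the example, and let the others have the zero valuation. Then $r(N)=v(N)=1$. Each bidder can make the revenue zero by changing only her own report. Bidders 1 and 2 do so by reporting zero, and any other bidder by reporting value 1 for $a$. Hence every rebate at this profile is zero, and $D=v(N)$. ∎

**Participation in MIR is almost voluntary.** With the parameters of Theorem 1, every truthful bidder has utility at least

$$-\frac{18k}{n^2}\,v(N). \tag{7}$$

All negative utilities together thus amount to at most a fraction $18k/n$ of the welfare. Appendix A.2 proves (7).

**Complexity.** Evaluating (4) directly uses exponentially many values of $v$. For a fixed number of items, the rebates need only polynomially many arithmetic operations (Appendix A.3).

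## 4 Discussion: Examples of Auctions

*One item.* Sort the bids as $x_1\ge\dots\ge x_n$ and put $x_{n+1}=0$. Then $v$ is a nearest-neighbor valuation. Lemma 1 below becomes a recursion over consecutive neighbors, as in [2], and gives

$$2^nI_{1/2}(N)-v(N)=\sum_{j=1}^n(-1)^{j-1}(x_j-x_{j+1}).$$

The right side lies in $[0,x_1]$, so $(\lambda,\kappa)=(1/2,1)$ is admissible. MIR then has loss at most $(2n-1)/(2^n-1)$. The exact optimum is $(2n-2)/(2^n-2)$ [14].

*A few items.* Regard each bundle as a test point that ranks the bidders by their bids on it. The welfare depends only on the $m$ nearest neighbors of each test point. This is why, for fixed $m$, complements cost only a polynomial factor over the single-item loss (Theorem 2(c)).

*Many items.* Fix $\mu>2$ and let $n=\mu m$ grow. With identical items and unit demand, the optimal loss tends to zero exponentially in $n$ [14]. With arbitrary valuations, it eventually lies between $2^{-7\mu-1}$ and $12\mu2^{-\mu}$. Enlarging the market at a fixed number of bidders per item does not remove the waste.

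## 5 Conclusions and Future Work

Almost all of the VCG revenue, measured against the welfare, can be returned without any substitutes condition, provided that few bidders can win. For $k$ winners we determined the optimal loss within a factor of 24.

For $m$ items we determined when the loss vanishes, its exponential rate for fixed $m$, and the order of its exponent in large markets with a large fixed ratio $n/m$. Between these regimes, the exponents in Theorem 2(a) differ by a factor $\mathcal O(\log(2n/m))$. We leave this gap open. We also do not know whether the optimal order of loss can be reached with polynomially many evaluations of $v$ when $k$ grows.

## References

1. Bailey, M.J.: The demand revealing process: to distribute the surplus. Public Choice 91 (1997)
2. Belaid, M.K., ElMekki, D., Rabus, M., Hüllermeier, E.: Optimizing Data Shapley interaction calculation from $\mathcal O(2^n)$ to $\mathcal O(tn^2)$ for KNN models. arXiv:2304.01224 (2023)
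3. Cavallo, R.: Optimal decision-making with minimal waste: strategyproof redistribution of VCG payments. In: AAMAS (2006)
4. Fox, J., Huang, H., Sudakov, B.: On graphs decomposable into induced matchings of linear sizes. Bull. London Math. Soc. 49 (2017)
5. Green, J., Laffont, J.-J.: Incentives in Public Decision-Making. North-Holland (1979)
6. Gujar, S., Narahari, Y.: Redistribution mechanisms for assignment of heterogeneous objects. J. Artif. Intell. Res. 41 (2011)
7. Guo, M.: VCG redistribution with gross substitutes. In: AAAI (2011)
8. Guo, M.: Worst-case optimal redistribution of VCG payments in heterogeneous-item auctions with unit demand. In: AAMAS (2012)
9. Guo, M.: Asymptotically optimal public project redistribution without bounded precision: a complex-analytic proof. arXiv:2610.10995 (2026)
10. Guo, M., Conitzer, V.: Worst-case optimal redistribution of VCG payments in multi-unit auctions. Games Econ. Behav. 67 (2009)
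11. Håstad, J.: Almost optimal lower bounds for small depth circuits. In: STOC (1986)
12. Holmström, B.: Groves' scheme on restricted domains. Econometrica 47 (1979)
13. Jia, R., et al.: Efficient task-specific data valuation for nearest neighbor algorithms. Proc. VLDB Endow. 12 (2019)
14. Moulin, H.: Almost budget-balanced VCG mechanisms to assign multiple objects. J. Econ. Theory 144 (2009)
15. Owen, G.: Multilinear extensions of games. Manag. Sci. 18 (1972)
16. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. In: FOCS (1997)
17. Walker, M.: On the nonexistence of a dominant strategy mechanism for making optimal public decisions. Econometrica 48 (1980)

## A Lemmas and Proofs of Theorems 1 and 2

The table shows which steps lead to each result.

| Section | Steps | Result |
|---|---|---|
| A.1, A.2 | Lemma 1 → Lemma 2 → Proposition 1 | Upper bounds of Theorems 1 and 2(a) |
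| A.3 | Lemma 3 → Proposition 1 | Upper bound of Theorem 2(c) |
| A.4 | Lemmas 5 and 6 → Lemma 4 | All lower bounds |

**Notation for the proofs.** For a real number $p$ and sets $A\subseteq U\subseteq N$, define

$$F_p(A,U)=\sum_{A\subseteq S\subseteq U}p^{|S\setminus A|}(1-p)^{|U\setminus S|}\,v(S),\qquad E_p(A,U)=F_p(A,U)-v(U).$$

The coefficients in $F_p$ sum to 1. This is Owen's multilinear extension [15], but we evaluate it at $p\ge1$, where the coefficients alternate in sign. If $p=1/(1-z)$, then $1-p=-zp$, and therefore

$$I_z(U)=(1-z)^{|U|}\big(v(U)+E_p(\emptyset,U)\big). \tag{8}$$

### A.1 Proof of the recursion and of the interaction bound

We split the subsets according to their first missing winner. The same kind of splitting defines the decision trees used in proofs of Håstad's switching lemma [11].

**Lemma 1 (recursion over winners).** *List $W(U)\setminus A$ in any order as $a_1,\dots,a_l$, where $l\le k$. Put*

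$$A_j=A\cup\{a_1,\dots,a_{j-1}\},\qquad U_j=U-a_j,\qquad\pi_j=(p-1)p^{j-1}.$$

*Then*

$$E_p(A,U)=\sum_{j=1}^l\pi_j\big[v(U)-v(U_j)-E_p(A_j,U_j)\big]. \tag{9}$$

*Proof.* Consider the sets $S$ with $A\subseteq S\subseteq U$. There are two cases.

1. $S$ contains every $a_j$. Then $W(U)\subseteq S$, so $v(S)=v(U)$. The coefficients of these sets sum to $p^l$.
2. The first listed bidder missing from $S$ is $a_j$. These are the sets with $A_j\subseteq S\subseteq U_j$. They contribute $p^{j-1}(1-p)F_p(A_j,U_j)$.

Hence $F_p(A,U)=p^lv(U)-\sum_j\pi_jF_p(A_j,U_j)$. Subtract $v(U)$ and use $\sum_{j\le l}\pi_j=p^l-1$. ∎

**Lemma 2 (interaction bound).** *If $1\le p\le2^{1/k}$, then for every $U_0\subseteq N$,*

$$|E_p(\emptyset,U_0)|\le(p-1)(2p-1)^{k-1}\,v(U_0).$$

*Proof.* In this range, the numbers $\pi_j$ are nonnegative and nondecreasing in $j$, and $\sum_{j\le k}\pi_j=p^k-1\le1$. They can therefore serve as probabilities.

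Let $W_0=W(U_0)$. Define a random process on pairs $(A,U)$ as follows. List $W(U)\setminus A$ with the members of $W_0$ first, and otherwise by index. Move to $(A_j,U_j)$ with probability $\pi_j$, for $1\le j\le l$, and stop with the remaining probability. Call a bidder *undecided* if she belongs to $U\setminus A$. Each move reduces the number of undecided bidders, so the process stops. Let $U_\infty$ be the final value of $U$.

*Step 1: the recursion telescopes.* For the process started at any pair $(A,U)$, we claim that

$$|E_p(A,U)|\le\mathbb E\big[v(U)-v(U_\infty)\big]. \tag{10}$$

Use induction on the number of undecided bidders. If the list is empty, both sides are zero. Otherwise, let $\mathbb E_j$ refer to the process started at $(A_j,U_j)$. Since $v(U)\ge v(U_j)$, (9) gives

$$|E_p(A,U)|\le\sum_j\pi_j\Big(v(U)-v(U_j)+\mathbb E_j\big[v(U_j)-v(U_\infty)\big]\Big).$$

This equals the right side of (10), because stopping at once contributes zero.

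*Step 2: an original winner is rarely removed.* Fix $i\in W_0$ and put $\varphi_d=(p-1)(2p-1)^{d-1}$. Consider a state in which $i$ is undecided and at most $d$ members of $W_0$ are undecided. We claim that, from this state,

$$\Pr[i\notin U_\infty]\le\varphi_d. \tag{11}$$

Again use induction on the total number of undecided bidders. There are two cases.

1. Bidder $i$ is not on the list. If the process stops, she is not removed. After any move she is still undecided, and at most $d$ members of $W_0$ are undecided. So (11) follows from the induction hypothesis.
2. Bidder $i$ is $a_t$. By the ordering rule, $a_1,\dots,a_t$ are undecided members of $W_0$, so $t\le d$. A move $j<t$ leaves $i$ undecided, with at most $d-j$ undecided members of $W_0$. The move $j=t$ removes her. A move $j>t$ puts her in $A$, from which she is never removed.

In the second case, since $\pi_t\le\pi_d$,

$$\Pr[i\notin U_\infty]\le\pi_t+\sum_{j<t}\pi_j\varphi_{d-j}\le\pi_d+\sum_{j<d}\pi_j\varphi_{d-j}=\varphi_d.$$

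The last equality uses the geometric sum

$$\sum_{j=1}^{d-1}(p-1)p^{j-1}(2p-1)^{d-1-j}=(2p-1)^{d-1}-p^{d-1}.$$

*Step 3: conclusion.* Start the process at $(\emptyset,U_0)$. By (1),

$$v(U_0)-v(U_\infty)\le\sum_{i\in W_0\setminus U_\infty}w_i^{U_0}.$$

By (11) with $d=k$, the expectation of the right side is at most $\varphi_kv(U_0)$. Now apply (10). ∎

### A.2 Proof of the upper bound and of the participation bound

Let $\lambda=1-2^{-1/k}$. The function $1-2^{-x}$ is concave, so it lies between $x/2$ and $x\ln2$ on $[0,1]$. Hence

$$\frac1{2k}\le\lambda\le\frac{\ln2}k.$$

For $0\le z\le\lambda$, put $p=1/(1-z)$. Then $p\le2^{1/k}$, $p-1=zp$, and $2p-1\le p^2$. Lemma 2 gives

$$|E_p(\emptyset,U)|\le z(1-z)^{-2k}\,v(U)\le4z\,v(U). \tag{12}$$

*Proof of the upper bounds of Theorems 1 and 2(a).* By (8) and (12), the pair $(\lambda,4\lambda)$ is admissible. Here $\delta=2^{-\rho}\le1/2$. Proposition 1 bounds the loss by

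$$\frac{(2n-1)\,4\lambda}{2^\rho-1}\le\frac{8\ln2\cdot\rho}{2^\rho-1}\le12\,\rho\,2^{-\rho}.$$

For Theorem 2(a), take $k=m$. ∎

*Proof of (7).* The convex function $(1-z)^{-2k}$ equals 1 at $z=0$ and 4 at $z=\lambda$. On $[0,\lambda]$ it is therefore at most $1+3z/\lambda\le1+6kz$.

Let $Z$ have density $n(1-z)^{n-1}/(1-\delta)$ on $[0,\lambda]$. This is a $\mathrm{Beta}(1,n)$ variable conditioned to be at most $\lambda$, so $\mathbb EZ\le1/n$ and $\mathbb EZ^2\le2/n^2$. Applying (8) and (12) to $U=N-i$ gives

$$(n-1)h_i\le\Big(1-\frac1n\Big)\,\mathbb E\big[1+Z+6kZ^2\big]\,v(N-i)\le\Big(1+\frac{12k}{n^2}\Big)v(N-i).$$

Since $e^x-1\ge x^2$ for $x\ge0$, we also have

$$c=\frac{4\lambda}{2^\rho-1}\le\frac{4\ln2}{k(\rho\ln2)^2}\le\frac{6k}{n^2}.$$

Thus $R_i\ge-18k\,v(N-i)/n^2$. The utility of bidder $i$ is $v(N)-v(N-i)+R_i$, and $v(N-i)\le v(N)$, which proves (7). ∎

### A.3 Proof of the upper bound for a fixed number of items

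**Lemma 3 (bundles as test points).** *With $m$ items and $K=m(2^m-1)$,*

$$|E_2(\emptyset,N)|\le(2n+1)^K\,v(N).$$

*Proof.* For each nonempty bundle $X$, sort the bidders by decreasing value for $X$, breaking ties by index. Call the first $\min(m,|S|)$ members of $S$ in this order the *neighbors* of $X$ in $S$.

Suppose that an optimal allocation for $S$ gives $X$ to a bidder who is not a neighbor of $X$. Then $X$ has $m$ neighbors, and there are at most $m-1$ other winners. Some neighbor therefore holds nothing. Giving $X$ to her does not lower the welfare. After doing this for each allocated bundle, every winner is a neighbor of her bundle. Hence the neighbors of all the bundles determine $v(S)$.

We can find the neighbors by asking questions of the form "is $i\in S$?". Scan each sorted list until $m$ members of $S$ are found or the list ends, and never repeat a question. This is a decision tree of depth at most $n$, with at most $K$ positive answers on each path. The value $v(S)$ is constant over the sets that reach a given leaf.

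A leaf is determined by the positions of the positive answers along its path. So at most $\binom na$ leaves have $a$ positive answers. For a leaf with $a$ positive and $d$ negative answers, the coefficients in $F_2(\emptyset,N)$ of the sets that reach it sum to $2^a(-1)^d$. All coefficients together sum to 1, and $|v(S)-v(N)|\le v(N)$. Therefore

$$|E_2(\emptyset,N)|\le\sum_{a=0}^K\binom na2^a\,v(N)\le(2n+1)^Kv(N).\qquad∎$$

By (8), the pair $\lambda=1/2$, $\kappa=(2n+1)^K$ is admissible. Since $K+1\le m2^m$, Proposition 1 gives the upper bound of Theorem 2(c).

The same tree, built for a set $U$, computes $I_z(U)$. Each leaf contributes its value times $(-z)^d(1-z)^{|U|-a-d}$. There are at most $(n+1)^K$ leaves, and the value of each is the welfare of at most $K$ bidders. This proves the complexity claim of Section 3.2.

### A.4 Proof of the lower bounds

We use an alternating sum over a cube of profiles, a classical tool for Groves mechanisms [17,14]. The welfare on our cubes is a disjunction of parities, which is also the extremal example in [16].

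A *parity family of type $(T,M)$* consists of a partition of $N$ into $T$ nonempty teams, together with two valuations for each bidder $i$, indexed by a bit $b_i$. We require that

$$v(N)=\begin{cases}M-1&\text{if the bits of every team have odd sum,}\\M&\text{otherwise.}\end{cases}$$

**Lemma 4 (alternating sum).** *If an auction admits a parity family of type $(T,M)$, every no-deficit Groves mechanism has loss at least $(n-1)/(M2^{T-1})$.*

*Proof.* Choose the bits independently and uniformly, and let $\chi=(-1)^{T+\sum_ib_i}$. Then $\mathbb E[\chi f]=0$ for every function $f$ that ignores some bit. This applies to constants and to each $v(N-i)-R_i$.

All teams are odd with probability $2^{-T}$, and on that event $\chi=1$. By (3),

$$\mathbb E[\chi D]=-(n-1)\,\mathbb E[\chi\,v(N)]=(n-1)2^{-T}.$$

If the loss is at most $L$, then $0\le D\le LM$. Since $\Pr[\chi=1]=1/2$, we get $\mathbb E[\chi D]\le LM/2$. ∎

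**Lemma 5 (chains).** *Let $1\le k\le n$, $T=\lceil n/k\rceil$ and $q=\lceil\log_2(2T)\rceil$. There is a parity family of type $(T,k)$ on $k+2q(k-1)$ items. In it, at most $k$ bidders can receive positive value at once, whether or not the number of winners is capped.*

*Proof.* Form $T$ teams of size $k$, except that the last may be smaller. At least one team has size $k$.

The items are $k$ *position items* $e_1,\dots,e_k$ and $k-1$ disjoint blocks $Y_1,\dots,Y_{k-1}$ of $2q$ items each. In each block $Y_l$, choose distinct $q$-element subsets $Q_l(h,s)$, one for each team $h$ and each $s\in\{0,1\}$. This is possible because $\binom{2q}q\ge2^q\ge2T$.

Consider the $l$-th bidder of a team $h$ of size $g$, and let her bit be $b$. Take any $s,s'\in\{0,1\}$ such that $s+s'\equiv b\pmod2$, with $s=0$ if $l=1$ and $s'=0$ if $l=g$. Each such pair defines a *desired bundle*, which consists of:

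- the position item $e_l$ if $l<g$, or all of $e_g,\dots,e_k$ if $l=g$;
- the set $Y_{l-1}\setminus Q_{l-1}(h,s)$, if $l>1$;
- the set $Q_l(h,s')$, if $l<g$.

The bidder is *served* if she receives a set containing a desired bundle. Her value is then the number of position items in that bundle, and otherwise it is zero. So at most $k$ bidders are served, and the welfare is an integer that is at most $k$.

If some team is even, all its members can be served by taking $s$ and $s'$ to be consecutive partial sums of its bits modulo 2. This gives welfare $k$. The same choice always serves the first $k-1$ members of a team of size $k$. So the welfare is always at least $k-1$.

Conversely, suppose that the welfare is $k$. Then the desired bundles of the served bidders cover all position items. Item $e_1$ is held by the first bidder of some team $h$, of size $g$. Suppose that the $l$-th bidder of $h$ is served, with $l<g$, and holds $Q_l(h,s')$. The holder of $e_{l+1}$ does not hold $e_l$, so she is the $(l+1)$-th bidder of some team $h'$. She holds a set $Y_l\setminus Q_l(h',s)$. Disjointness gives $Q_l(h,s')\subseteq Q_l(h',s)$, and hence $h'=h$ and $s=s'$.

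By induction, all of team $h$ is served, with matching values of $s$ and $s'$ that start and end at $0$. Its bits therefore have even sum. ∎

*Proof of the lower bounds of Theorems 1 and 2(c).* Lemmas 4 and 5 give

$$L_{\rm win}(n,k)\ge\frac{n-1}{k\,2^{T-1}}\ge\tfrac12\,\rho\,2^{-\rho},$$

because $T-1<\rho$ and $n-1\ge n/2$. For $k=1$, the construction uses one item and has $T=n$. This gives $L_{\rm item}(n,m)\ge(n-1)/2^{n-1}$. ∎

*Proof of the lower bound of Theorem 2(a).* Put $\ell=\log_2(2\mu)\ge1$. We choose the parameter $k$ of Lemma 5 in two cases.

1. If $m<20\ell$, take $k=1$. One item is used, and $T=\mu m<20\mu\ell$.
2. If $m\ge20\ell$, take $k=\lfloor m/(20\ell)\rfloor\ge m/(40\ell)$. Then $T-1<40\mu\ell$, so $2T\le82\mu\ell=41\ell\,2^\ell$. It follows that $q\le7+2\ell\le9\ell$. At most $k(2q+1)\le19k\ell\le m$ items are used.

In both cases $k\le n-1$ and $T-1\le40\mu\ell$. Let the unused items be worthless. Lemma 4 gives a loss of at least $2^{-40\mu\ell}=(2\mu)^{-40\mu}$. ∎

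The last construction removes the logarithm from the exponent when $m$ is large. It uses the well-known induced matchings of the hypercube (see [4]).

**Lemma 6 (hypercubes).** *Let $T\ge2$, and let $g$ be a positive multiple of $2^T$ with $T\le n-1\le Tg$. The combinatorial auction with $6g$ items admits a parity family of type $(T+1,3g)$.*

*Proof.* The items are the $4g$ vertices of $4g/2^T$ disjoint copies of the cube $\{0,1\}^T$, together with $2g$ *bit items* $(l,b)$, where $1\le l\le g$ and $b\in\{0,1\}$.

For $1\le h\le T$, let $V_h$ be the set of vertices whose coordinates other than the $h$-th have even sum. It has $2g$ vertices. It contains exactly $g$ cube edges, which are disjoint and all have direction $h$.

Divide $n-1$ *ordinary* bidders into $T$ teams of sizes $g_1,\dots,g_T$, each between 1 and $g$. The $l$-th bidder of team $h$, with bit $b$, needs both ends of the $l$-th edge of $V_h$ and the item $(l,b)$. Her value is 1 if she gets them and 0 otherwise. Each such bidder needs a bit item, so the ordinary bidders alone produce welfare at most $2g\le3g-1$.

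The remaining bidder forms a team by herself. There are two cases for her bit.

1. With bit 0, she has value $3g$ for the set of all items and 0 for every other set. The optimal welfare is $3g$.
2. With bit 1, she has one bid for each $h$ and each $y\in\{0,1\}^{g_h}$ of even sum. It offers $3g-g_h$ for all vertices outside $V_h$ together with the items $(l,1-y_l)$, $l\le g_h$. Her value for a set is her largest bid on a subset of it, or 0 if there is none.

In the second case, suppose that she receives the bundle of the bid $(h,y)$. The ordinary bidders who can still be served are exactly the members $l$ of team $h$ whose bit equals $y_l$, and they can be served together. The resulting welfare is $3g$ minus the Hamming distance between $y$ and the bits of team $h$.

The minimum of this distance over $y$ is 0 for an even team and 1 for an odd team. So the optimal welfare is $3g-1$ if all $T$ ordinary teams are odd, and $3g$ otherwise. Together with the first case, this is a parity family of type $(T+1,3g)$. ∎

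*Proof of Theorem 2(b).* Let $T=\lceil7\mu\rceil$, and let $g$ be the largest multiple of $2^T$ that is at most $m/6$. Since $m\ge42\cdot2^T$, we have $g\ge m/6-m/42=m/7$. Hence $Tg\ge n$. Also $T\le n-1$, because $n\ge m\ge42\cdot2^T$.

Lemma 6 applies and uses at most $m$ items. Since $3g\le m/2\le n-1$, Lemma 4 gives

$$L_{\rm item}(n,m)\ge\frac{n-1}{3g\,2^T}\ge2^{-T}.\qquad∎$$
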